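# From pairwise influence to influence-preserving communities in the linear threshold model

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background/Purpose:** Community-based influence algorithms assume that influence rarely reaches other communities, and then evaluate it inside each community alone. This also discards cascades that leave a community and return. We ask whether the assumption justifies the method.

**Methods:** We prove a domination principle, with an absolute constant, for any finite Markov chain stopped at its first self-intersection.

**Results:** Take any partition of a linear threshold network, and move each node once to the community it influences most. For every seed set, the influence lost by computing inside the new communities is at most a constant times the influence that crossed the old ones. If every node has at most an $\varepsilon$ fraction of its influence outside its community, no move is needed, and the relative error for every seed set is at most $e\varepsilon+O(\varepsilon^2)$. We deduce Cheeger and higher-order Cheeger inequalities for lost influence that do not depend on the size of the network. These conclusions fail for directed independent cascade networks.

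**Conclusions:** In the linear threshold model, influence-preserving communities can be found by ordinary graph partitioning of the pairwise influence matrix, followed by one round of reassignment. The constants we prove are large.

**Keywords:** Influence propagation; Community partition; Cheeger inequality; Domination principle

## Background

### Motivation

A common way to scale influence maximization is to split the network into communities and simulate each one separately [1,2]. The usual justification is that little influence travels between communities. Lu et al. [3] observed that such algorithms have no guarantee without an accurate partition. They introduced the Maximum $K$-Community Partition (M$K$CP) problem, which asks for the partition that retains the most influence.

They also identified what separates this problem from graph partitioning. A partition destroys the influence between users in different communities, and this is a cut in a weighted graph. But it also destroys influence between users of the same community that travels through outsiders. The second loss depends on whole cascades and can far exceed the first. They further judged spectral methods unsuitable, because the adjacency matrix does not describe propagation.

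This leaves two basic questions. If influence rarely crosses between communities, is there a partition inside which the influence of every seed set can be computed accurately? Is there a matrix whose spectrum reveals influence-preserving communities? We answer both positively for the Linear Threshold (LT) model. The same approach provably fails for the directed Independent Cascade (IC) model.

### Related work

Kempe et al. [4] gave the live-edge descriptions of the LT and IC models. Chen et al. [5] and Venkatramanan and Kumar [6] expressed LT influence through simple paths, the latter in terms of the reversed Markov chain. Lu et al. [3] solved M2CP in the LT model, given an influence oracle, and proved $\mathcal{NP}$-hardness for general $K$. Ni et al. studied the same objective through continuous relaxations [7] and sandwich bounds [8]. These partition results concern the sum of single-node influences and do not give relative error bounds for arbitrary seed sets.

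Ghosh et al. [9] proved Cheeger inequalities for a family of linear network dynamics. Lee et al. [10] proved the higher-order Cheeger inequalities for graphs, which we use. Lost LT influence, however, is a cut in a hypergraph whose edges are paths of unbounded length. For general hypergraphs with edges of size $r$, Chan et al. [11] showed that efficient Cheeger-type guarantees must lose a factor $\sqrt{\log r}$ under the Small-Set Expansion Hypothesis. Our bounds, which use a normalization suited to influence, have no such factor.

Our method follows the potential theory of Markov chains [12], from which we borrow the notions of domination, balayage and equilibrium measure. The classical proofs restart the chain at a stopping time. They do not apply to LT networks with cycles, where the past of a path blocks its future. One of our auxiliary estimates, Lemma 2(a), is in the spirit of the percolation inequality proposed by Kozma and Nitzan [13].

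### Our contribution

1. We prove a domination principle for Markov chains stopped at their first self-intersection (Theorem 1).
2. In the LT model, we show that after one round of reassignment, the influence lost by any seed set is at most a constant times its original crossing influence (Theorem 2). When every node has a small crossing share, this gives a guarantee for community-based influence maximization that is independent of the budget and of the number of communities (Theorem 3).
3. In the LT model, we prove Cheeger inequalities of all orders for lost influence, with a polynomial-time spectral algorithm (Theorem 4).
4. We construct directed IC networks in which every node has a vanishing crossing share, yet no two disjoint communities both retain nearly all of their influence (Theorem 5).

### Paper organization

The 'Problem description' section fixes notation. The 'Methods' section gives the reassignment algorithm and proves Theorems 1 and 2. The 'Results and discussion' section contains the applications and the IC example. The 'Conclusions' section lists open questions.

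## Problem description

A social network is a directed graph without self-loops on a set $V$ of $n$ nodes, with influential degrees $w(i,j)\ge0$ from $i$ to $j$. Except in Theorem 5, the model is LT, so $\sum_i w(i,j)\le1$ for every $j$. We extend the notation of [3].

1. For $S\subseteq X\subseteq V$ and $j\in X$, let $p_X(S,j)$ be the probability that the seed set $S$ activates $j$ in the subnetwork induced by $X$, with unchanged weights. We write $p=p_V$ and identify $i$ with $\{i\}$. Thus $p(i,i)=1$.
2. Let $\sigma_X(i)=\sum_{j\in X\setminus\{i\}}p_X(i,j)$ and $\sigma(X)=\sum_{i\in X}\sigma_X(i)$. The M$K$CP objective of a partition $\mathcal P=\{C_1,\dots,C_K\}$ is $f(\mathcal P)=\sum_k\sigma(C_k)$. We allow empty parts unless stated otherwise.
3. The influence of $S$ on $X$ is $I(S,X)=\sum_{j\in X}p(S,j)$, and $I(S)=I(S,V)$.

**Definition 1.** The *local influence* and the *crossing influence* of $S$ under $\mathcal P$ are
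$$I_{\mathcal P}(S)=\sum_k\sum_{j\in C_k}p_{C_k}(S\cap C_k,j),\qquad \mathrm{cr}_{\mathcal P}(S)=\sum_k I(S\cap C_k,V\setminus C_k).$$
The *lost influence* is $I(S)-I_{\mathcal P}(S)\ge0$. The *crossing share* of node $i$ is $\mathrm{cr}_{\mathcal P}(i)/I(i)$. We put $\mathrm{cut}(\mathcal P)=\sum_i\mathrm{cr}_{\mathcal P}(i)$.

The quantity $\mathrm{cut}(\mathcal P)$ is the sum of $p(i,j)$ over separated pairs, so $\sigma(V)-f(\mathcal P)\ge\mathrm{cut}(\mathcal P)$. No reverse inequality with an absolute constant holds for the same partition. On a directed path with $2m+1$ nodes and unit weights, isolating the middle node gives cut $2m$ and loss $m^2+2m$. We therefore allow nodes to move.

**Definition 2.** A partition $\mathcal P'=\{C'_1,\dots,C'_K\}$ is a *$\kappa$-revision* of $\mathcal P$ if
$$I(u,C_k)\le\kappa\, I(u,V\setminus C_k)\quad\text{for all } k \text{ and all } u\notin C'_k.\tag{1}$$

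## Methods

### Revision algorithm

Algorithm 1 moves all nodes simultaneously and does not depend on any seed set.

```
Algorithm 1  Revision
Input:  an LT network and a partition {C_1, ..., C_K}.
Output: a partition {C'_1, ..., C'_K}.
1: compute I(u, C_k) for every node u and every k;
2: put each u into a set C'_k for which I(u, C_k) is largest;
3: return {C'_1, ..., C'_K};
```

With exact values, the output is a $1$-revision, and no node of crossing share below $1/2$ moves. Monte Carlo estimates also suffice. With high probability, $O(n^2\log n)$ simulations per node give every $p(i,j)$ within $1/(3n)$. Since $I(u)\ge1$, a node $u\notin C'_k$ then satisfies $I(u,C_k)\le I(u,V\setminus C_k)+I(u)/3$, so the output is a $2$-revision.

### Traces and maximal inequalities

In the live-edge description [4], each node $j$ independently picks at most one in-neighbor, choosing $i$ with probability $w(i,j)$. Start at $x$ and follow the picks until there is no pick or the picked node has already been visited. The resulting sequence $T$ of distinct nodes is the *trace* from $x$, with law $\mathbb P_x$. Then $p_X(S,j)$ is the probability that the trace from $j$ reaches $S$ before leaving $X$.

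In this section, a *path* is a sequence $\gamma=(\gamma_0,\dots,\gamma_t)$ of distinct nodes with weight $w(\gamma)=\prod_{s<t}w(\gamma_{s+1},\gamma_s)>0$. We also treat paths as sets. We write $\gamma\preceq\gamma'$ if $\gamma$ is a prefix of $\gamma'$, so that $w(\gamma)=\mathbb P_{\gamma_0}(\gamma\preceq T)$. Put $\gamma_{\le s}=(\gamma_0,\dots,\gamma_s)$ and $\gamma^-=\{\gamma_0,\dots,\gamma_{t-1}\}$. Independence of the picks gives the following property.

**(M)** Given $\gamma\preceq T$, the part of $T$ from $\gamma_t$ onward is distributed as a trace from $\gamma_t$, cut just before its first visit to $\gamma^-$.

A *mass* is a nonnegative function $m$ on paths, extended to families of paths by summation. Define
$$m[\gamma]=\frac1{w(\gamma)}\sum_{\gamma'\succeq\gamma}m(\gamma').$$
An *antichain* is a family of paths from one node $x$, none of which is a prefix of another. Every antichain satisfies $\sum w(\gamma)\le1$ and $\sum w(\gamma)m[\gamma]\le m[x]$.

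For $s<t$, let $q(\gamma,s)$ be the probability that a trace from $\gamma_t$ visits $\gamma^-$ and first does so at $\gamma_s$.

**Lemma 1.** *Let $m$ be a mass, and let $R\ge0$ be a function on the paths from $x$ such that*
$$R(\gamma)\le m[\gamma]+\sum_{s<t}q(\gamma,s)R(\gamma_{\le s}).\tag{2}$$
*Then $\mathbb P_x(R(\gamma)\ge\lambda\text{ for some }\gamma\preceq T)\le e\,m[x]/\lambda$ for every $\lambda>0$.*

*Proof.* Let $J$ be the position in $T$ of the node picked by the last node of $T$, and let $Y=R(T_{\le J})$. If there is no pick, let $J=\infty$ and $Y=0$. For $s<t$ we have $\mathbb P_x(J=s\mid\gamma\preceq T)=q(\gamma,s)$.

For $0<\theta\le\lambda$, let $\Omega_\theta$ be the event that some prefix of $T$ has $R\ge\theta$. If $\gamma$ is a prefix-minimal path with $R(\gamma)\ge\theta$, then (2) gives
$$\theta\le m[\gamma]+\mathbb E_x[Y\mathbf 1_{Y<\theta}\mid\gamma\preceq T].$$
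Multiply by $w(\gamma)$ and sum over this antichain. Since $\theta-Y\mathbf 1_{Y<\theta}\ge0$ and $\Omega_\lambda\subseteq\Omega_\theta$, we obtain
$$\mathbb E_x[(\theta-Y\mathbf 1_{Y<\theta})\mathbf 1_{\Omega_\lambda}]\le m[x].$$
Now average over a random $\theta\le\lambda$ with $\Pr(\theta>y)=\min\{1,\lambda/(ey)\}$ for $0<y<\lambda$. (This is the equal-revenue distribution used in robust pricing [14].) Its mean is $2\lambda/e$, and $y\Pr(\theta>y)\le\lambda/e$ for all $y\ge0$. Hence $(\lambda/e)\,\mathbb P_x(\Omega_\lambda)\le m[x]$. □

A *reward* is a monotone submodular function $\Phi:2^V\to\mathbb R$ with $\Phi(\emptyset)=0$. Rewards are subadditive. We write $\Phi(X\mid Y)=\Phi(X\cup Y)-\Phi(Y)$. A function $b:V\to[0,\infty)$ defines the additive reward $b(X)=\sum_{i\in X}b(i)$ and the *potential*
$$\beta_b(j)=\mathbb E_j\,b(T)=\sum_i b(i)p(i,j).$$

Suppose that a path $D$ meets $\gamma$, and let $z$ be the earliest node of $\gamma$ that lies on $D$. The *splice* $\gamma*D$ follows $\gamma$ up to $z$ and then follows $D$. It is again a path.

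**Lemma 2.** *Let $x\in V$ and $\lambda>0$.*

*(a) If $\Phi$ is a reward and $\alpha(v)=\mathbb E_v\Phi(T)$, then $\mathbb P_x(T\text{ visits }\{\alpha\ge\lambda\})\le e\,\alpha(x)/\lambda$.*

*(b) Let $b\ge0$ and $B(\gamma)=w(\gamma)b(\gamma_t)$. For a family $\mathcal B$ of paths from $x$, put*
$$Z_{\mathcal B}(\gamma,v)=B(\{D: D\text{ starts at }v,\ D\text{ meets }\gamma,\ \gamma*D\in\mathcal B\}).$$
*Then $\mathbb P_x(\max_vZ_{\mathcal B}(\gamma,v)\ge\lambda\text{ for some }\gamma\preceq T)\le e\,B(\mathcal B)/\lambda$.*

*Proof.* (a) Take $R(\gamma)=\alpha(\gamma_t)$ and $m(\gamma)=\mathbb P_x(T=\gamma)\Phi(\gamma)$, so that $m[\gamma]=\mathbb E_x[\Phi(T)\mid\gamma\preceq T]$. Split a trace from $\gamma_t$ at its first visit to $\gamma^-$. By (M), the part before this visit has expected reward at most $m[\gamma]$. Given that the visit is at $\gamma_s$, the rest has expected reward at most $\alpha(\gamma_s)$. Subadditivity gives (2), and Lemma 1 applies.

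(b) Take $R(\gamma)=Z_{\mathcal B}(\gamma,\gamma_t)$, and let $m$ equal $B$ on $\mathcal B$ and zero elsewhere. The paths $D$ from $\gamma_t$ that avoid $\gamma^-$ contribute $m[\gamma]$ to $R(\gamma)$. Split any other $D$ at its first visit to $\gamma^-$, say at $\gamma_s$. The possible initial pieces have total weight $q(\gamma,s)$, and the final piece $D''$ satisfies $\gamma_{\le s}*D''=\gamma*D$. This proves (2).

Splitting a path from any node $v$ at its first visit to $\gamma$ gives $Z_{\mathcal B}(\gamma,v)\le\max_{s\le t}R(\gamma_{\le s})$ in the same way. Lemma 1 completes the proof. □

### Domination principle

For $U\subseteq V$, let $T^U$ be the part of $T$ strictly before its first visit to $U$. If $T$ avoids $U$, then $T^U=T$.

**Theorem 1.** *Let $\Phi$ be a reward and $b\ge0$. Put $\alpha(v)=\mathbb E_v\Phi(T)$ and $\beta=\beta_b$. If $\alpha\le\beta$ on $U$, then for every $x\in V$,*
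$$\mathbb E_x[\Phi(T)-\Phi(T^U)]\le c_0\,\beta(x),\qquad c_0=5200.$$

We would like to continue each path arriving at $u\in U$ by the paths counted in $\beta(u)$. These may run into the arriving path, and splicing then sends many pairs to the same result. The proof controls this multiplicity by reading the size of $\beta(u)$, approximately, from the spliced path.

*Proof.* Define the masses
$$A(\gamma)=w(\gamma)\,\Phi(\{\gamma_t\}\mid\gamma^-),\qquad B(\gamma)=w(\gamma)\,b(\gamma_t).$$
By telescoping, $A[\gamma]=\mathbb E[\Phi(T)-\Phi(\gamma^-)\mid\gamma\preceq T]$. Thus $A[v]=\alpha(v)$ and $B[v]=\beta(v)$, and (M) gives $A[\gamma]\le\alpha(\gamma_t)$ and $B[\gamma]\le\beta(\gamma_t)$. The quantity to be bounded is the $A$-mass of the paths from $x$ that meet $U$.

*Step 1: open paths.* Call a path from $x$ *open* if each of its prefixes $\gamma$, including itself, satisfies $A[\gamma]>4B[\gamma]$. The minimal non-open paths form an antichain on which $A[\cdot]\le4B[\cdot]$. So the non-open paths have total $A$-mass at most $4\beta(x)$. We may therefore assume that the one-node path $x$ is open.

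Let $\mathcal G$ be the antichain of open paths whose last node is their only node in $U$. For $\gamma\in\mathcal G$ we have $0<A[\gamma]\le\alpha(\gamma_t)\le\beta(\gamma_t)$. Every open path meeting $U$ extends a member of $\mathcal G$. Since $1904e+4<5200$, it suffices to prove
$$\sum_{\gamma\in\mathcal G}w(\gamma)\beta(\gamma_t)\le1904e\,\beta(x).\tag{3}$$

The *pivot* of a path from $x$ is the last node of its longest open prefix. Put $g=\max\{\alpha,\beta\}$. For integers $l$ and $r\ge0$, let $\mathcal B_{l,r}$ consist of the paths from $x$ with
$$2^{l-r-4}\le g(\text{pivot})<2^{l+3r+9}.$$
For fixed $r$, each path belongs to at most $4r+13$ of these families. We will prove the following claim.

**Claim.** If $\gamma\in\mathcal G$ and $2^l\le\beta(\gamma_t)<2^{l+1}$, then $Z_{\mathcal B_{l,r}}(\gamma,v)\ge2^{l+r}/28$ for some $r\ge0$ and some $v$.

Given the claim, assign such a pair $(l,r)$ to each $\gamma\in\mathcal G$. By Lemma 2(b), the paths assigned $(l,r)$ have total weight at most $28e\,2^{-l-r}B(\mathcal B_{l,r})$. The left side of (3) is then at most
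$$56e\sum_{r\ge0}2^{-r}\sum_lB(\mathcal B_{l,r})\le56e\sum_{r\ge0}2^{-r}(4r+13)\,\beta(x)=1904e\,\beta(x).$$

*Step 2: ranks.* To prove the claim, fix $\gamma$, and put $u=\gamma_t$ and $y=\beta(u)$. The paths from $u$ have total $B$-mass $y$ and total $A$-mass at most $y$. Define the *size* of a path $D$ from $u$ as
$$\max\Big\{\Phi(D),\ \max_{v\in D}g(v)\Big\}\Big/y.$$
The size is at least $1$ and does not decrease under extension. Let $\mathcal E(H)$ be the antichain of minimal paths from $u$ of size at least $H$. Markov's inequality for $\Phi(T)$, and Lemma 2(a) for $\Phi$ and for $b$, give
$$w(\mathcal E(H))\le(1+2e)/H\le7/H.\tag{4}$$

Let $z(D)$ be the earliest node of $\gamma$ on $D$. We say that $D$ has *rank* $r$ if its prefix ending at $z(D)$ has size in $[4^r,4^{r+1})$. Since $\gamma$ is open, the pivot of $\gamma*D$ lies on $D$, at or after $z(D)$.

Call a path $D$ of rank $r$ *low* if $g<2^{-r-4}y$ at this pivot, *high* if $g\ge2^{3r+8}y$ there, and *good* otherwise. A good path of rank $r$ satisfies $\gamma*D\in\mathcal B_{l,r}$.

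A low path of rank $r$ contains a node with $\beta<2^{-r-4}y$. Splitting at the first such node gives
$$B(\text{low, rank } r)\le2^{-r-4}y.\tag{5}$$

*Step 3: high paths.* Fix $r$, and put $H=2^{3r+8}\ge4^{r+1}$. A high path $D$ of rank $r$ has a prefix $D'\in\mathcal E(H)$ that ends after $z(D)$ and no later than the pivot. Thus $z(D')=z(D)$, the path $D'$ has rank $r$, and $\Gamma=\gamma*D'$ is open.

Fix such a prefix $D'$, with last node $v$ and $z=z(D')$. Let $F$ be the part of $\gamma$ strictly before $z$. Let $D_1$ be the part of $D'$ strictly before $z$, and let $D_2=(D')^-\setminus D_1$. Then $\Gamma^-=F\cup D_2$.

An extension of $D'$ has rank $r$ exactly when it avoids $F$, because any visit to $F$ occurs when the size is already at least $H$. The nodes added by such an extension also extend $\Gamma$. Hence the rank-$r$ extensions of $D'$ have $B$-mass at most
$$w(D')B[\Gamma]\le w(D')A[\Gamma]/4.\tag{6}$$

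Let $Y$ be a trace from $v$ cut before visiting $F\cup D_2$, and let $Y_0$ be $Y$ cut before visiting $D_1$. By (M), $A[\Gamma]=\mathbb E\,\Phi(Y\mid F\cup D_2)$. Monotonicity and submodularity give
$$\Phi(Y\mid F\cup D_2)\le\Phi(Y\mid D_2)\le\Phi(D_1)+\Phi(Y_0\mid D_1\cup D_2)+\Phi(Y\setminus Y_0).$$
We bound the three terms as follows.

- The first is at most $4^{r+1}y$, because $D'$ has rank $r$.
- The expectation of the second, multiplied by $w(D')$, is the $A$-mass of the extensions of $D'$ that avoid $F$, including $D'$ itself. These are its extensions of rank $r$.
- If $Y\setminus Y_0$ is nonempty, it starts in $D_1$. By (M), the third term has expectation at most $\max_{D_1}\alpha\le4^{r+1}y$.

Sum (6) over the relevant members $D'$ of the antichain $\mathcal E(H)$ and use (4):
$$B(\text{high, rank } r)\le\frac14\Big(A(\text{rank } r)+\frac{7}{H}\cdot2\cdot4^{r+1}y\Big)\le\frac14A(\text{rank } r)+2^{-r-4}y.\tag{7}$$

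*Step 4: good paths.* Summing (5) and (7) over $r$ shows that the low and high paths have $B$-mass at most $y/8+y/4+y/8$. The good paths therefore have $B$-mass at least $y/2$. So for some $r$, those of rank $r$ have $B$-mass at least $2^{-r-2}y$.

Each of these paths $D$ has a prefix in $\mathcal E(4^r)$ that ends no later than $z(D)$. The part of $D$ starting at the end of this prefix has the same splice with $\gamma$ as $D$ does. By (4),
$$2^{-r-2}y\le7\cdot4^{-r}\max_vZ_{\mathcal B_{l,r}}(\gamma,v).$$
Since $y\ge2^l$, the claim follows. □

### Crossing influence controls lost influence

Theorem 1 concerns the influence that nodes receive, whereas condition (1) concerns the influence that they send. The next lemma connects the two.

**Lemma 3.** *Let $S,U\subseteq V$ and $h(j)=p(S,j)$. Let $\ell(j)$ be the probability that the trace from $j$ reaches $S$ and visits $U$ no later than its first visit to $S$.*

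*(a) There is $\mu\ge0$, supported in $S$, with $\beta_\mu\le h\le e\beta_\mu$ on $V$.*

*(b) There is $b\ge0$, supported in $U$, with $\ell\le c_0\beta_b$ and $\beta_b\le ec_0h$ on $V$.*

*Proof.* For any $X\subseteq V$, the continuous map
$$b(u)\ \mapsto\ \max\Big\{0,\ h(u)-\sum_{i\in X\setminus\{u\}}b(i)p(i,u)\Big\},\qquad u\in X,$$
sends $[0,1]^X$ to itself. By Brouwer's theorem it has a fixed point $b_X$, which we extend by zero. Since $p(u,u)=1$, its potential is at least $h$ on $X$ and equals $h$ wherever $b_X>0$.

(a) Take $\mu=b_S$. Then $\beta_\mu=1$ on the support of $\mu$. Applying (M) at the first visit to this support gives $\beta_\mu\le h$. Since $\beta_\mu\ge1$ on $S$, Lemma 2(a) gives $h\le e\beta_\mu$.

(b) Take $b=b_U$. Apply Theorem 1 to the reward $\Phi(X)=\mathbf 1[X\cap S\ne\emptyset]$. Here $\alpha=h\le\beta_b$ on $U$, so $\ell\le c_0\beta_b$.

On the support $U_0$ of $b$ we have $\beta_b=h\le\beta_{e\mu}$. Apply Theorem 1 again, with the additive reward $b$, the potential $\beta_{e\mu}$ and the set $U_0$. Since $b(T^{U_0})=0$, it gives $\beta_b\le ec_0\beta_\mu\le ec_0h$ everywhere. □

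**Theorem 2.** *Let $c=10^8$. In every LT network, if $\mathcal P'$ is a $\kappa$-revision of $\mathcal P$, then*
$$I(S)-I_{\mathcal P'}(S)\le(1+c\kappa)\,\mathrm{cr}_{\mathcal P}(S)\qquad\text{for every } S\subseteq V.\tag{8}$$
*In particular,*
$$\sigma(V)-f(\mathcal P')\le(1+c\kappa)\,\mathrm{cut}(\mathcal P).\tag{9}$$

*Proof.* For each $k$, apply Lemma 3(b) to $S\cap C_k$ and $U=V\setminus C'_k$, obtaining $h_k$, $\ell_k$ and $b_k$. By (1),
$$\sum_{j\in C_k}\ell_k(j)\le c_0\sum_{u\notin C'_k}b_k(u)I(u,C_k)\le c_0\kappa\sum_{u\notin C'_k}b_k(u)I(u,V\setminus C_k).$$
The last sum equals $\sum_{j\notin C_k}\beta_{b_k}(j)$, which is at most $ec_0\,I(S\cap C_k,V\setminus C_k)$. Since $ec_0^2<c$, we get
$$\sum_k\sum_{j\in C_k}\ell_k(j)\le c\kappa\,\mathrm{cr}_{\mathcal P}(S).$$

With probability $h_k(j)-\ell_k(j)$, the trace from $j$ reaches $S\cap C_k$ along a path lying entirely in $C'_k$. In that case $j$ is activated inside $C'_k$. Hence
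$$I_{\mathcal P'}(S)\ge\sum_k\sum_{j\in C_k}\big(h_k(j)-\ell_k(j)\big).$$
Finally, $p(S,j)\le\sum_kh_k(j)$ gives $I(S)\le\mathrm{cr}_{\mathcal P}(S)+\sum_k\sum_{j\in C_k}h_k(j)$. These three bounds prove (8). Summing (8) over all singletons gives (9). □

## Results and discussion

### Community-based influence maximization

The hypothesis of the next theorem involves only single seeds, while its conclusion covers all seed sets.

**Theorem 3.** *In an LT network, suppose that every node has crossing share at most $\varepsilon<1/e$ under $\mathcal P$. Then for every $S\subseteq V$,*
$$(1-\delta)I(S)\le I_{\mathcal P}(S)\le I(S),\qquad \delta=\Big(1+\frac{c\varepsilon}{1-\varepsilon}\Big)\frac{e\varepsilon}{1-e\varepsilon}.$$
*Here $\delta=e\varepsilon+O(\varepsilon^2)$ as $\varepsilon\to0$.*

*Proof.* Put $S_k=S\cap C_k$, and take $\mu$ from Lemma 3(a) for $S_k$. Then
$$I(S_k,V\setminus C_k)\le e\sum_s\mu(s)I(s,V\setminus C_k)\le e\varepsilon\sum_s\mu(s)I(s)\le e\varepsilon I(S_k).$$
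Sum over $k$ and use $\sum_kI(S_k,C_k)\le I(S)$. This gives $\mathrm{cr}_{\mathcal P}(S)\le e\varepsilon(\mathrm{cr}_{\mathcal P}(S)+I(S))$. The partition $\mathcal P$ is an $\varepsilon/(1-\varepsilon)$-revision of itself, so (8) completes the proof. □

Under this hypothesis, any $a$-approximate maximizer of $I_{\mathcal P}$, over any family of admissible seed sets, is an $a(1-\delta)$-approximate maximizer of the true influence. Moreover, (9) shows that the two quantities distinguished in [3], namely $\sigma(V)-f(\mathcal P)$ and $\mathrm{cut}(\mathcal P)$, agree within a factor $1+O(\varepsilon)$.

### Spectral partition

Assume that every node is incident with an edge of positive weight. The *influence graph* has edge weights $W(i,j)=p(i,j)+p(j,i)$ for $i\ne j$ and degrees $d(i)=\sum_{j\ne i}W(i,j)$. Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of its normalized Laplacian.

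For nonempty $X$, let $\mathrm{cut}(X)=\mathrm{cut}(\{X,V\setminus X\})$, and let $\mathrm{in}(X)$ be the sum of $p(i,j)$ over ordered pairs of distinct nodes of $X$. Then $\mathrm{vol}(X)=\sum_{i\in X}d(i)=\mathrm{cut}(X)+2\,\mathrm{in}(X)$, and the conductance of $X$ is $\rho(X)=\mathrm{cut}(X)/\mathrm{vol}(X)$. The corresponding measure for the M$K$CP objective is
$$\phi(X)=\frac{\mathrm{loss}(X)}{\mathrm{loss}(X)+2\sigma(X)},\qquad \mathrm{loss}(X)=\sigma(V)-\sigma(X)-\sigma(V\setminus X).$$
It is small when separating $X$ destroys little influence compared with what $X$ retains by itself. Let $\rho_K$ and $\phi_K$ be the minima of $\max_k\rho(X_k)$ and $\max_k\phi(X_k)$ over $K$ disjoint nonempty sets.

Lee et al. [10, Theorems 1.1 and 1.2] proved for every weighted graph that
$$\lambda_K/2\le\rho_K\le O(K^2)\sqrt{\lambda_K},\qquad \rho_K\le O\big(\sqrt{\lambda_{2K}\log K}\big).\tag{10}$$
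Their proofs find the sets in randomized polynomial time.

**Theorem 4.** *In every LT network without isolated nodes, $\rho_K\le\phi_K\le O(\rho_K)$ for $2\le K\le n$. Consequently, with absolute constants,*
$$\lambda_K/2\le\phi_K\le O(K^2)\sqrt{\lambda_K},\qquad \phi_K\le O\big(\sqrt{\lambda_{2K}\log K}\big)\ \text{ if } 2K\le n.$$
*For $0<\eta<1$, a randomized algorithm running in time polynomial in $n$ and $1/\eta$ finds, with high probability, $K$ disjoint nonempty sets with $\phi\le O(K^2)\sqrt{\phi_K+\eta}$.*

*Proof.* Since $\mathrm{loss}(X)\ge\mathrm{cut}(X)$ and $\sigma(X)\le\mathrm{in}(X)$, we have $\phi(X)\ge\rho(X)$.

Conversely, let $X_1,\dots,X_K$ be disjoint nonempty sets of conductance at most $\rho$. Using nonnegative estimates of $p$ within $1/(3n)$, let $X'_k$ consist of the nodes with more estimated influence on $X_k$ than on $V\setminus X_k$. These sets are disjoint. Return them if all are nonempty, and otherwise return the original sets.

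Put $c_1=1+2c$. We show that the returned sets have $\phi\le(2c_1+2)\rho$. Since $\phi\le1$, we may assume that $\rho\le1/(2c_1+2)$. Fix $X=X_k$ and $X'=X'_k$. As in the discussion of Algorithm 1, $\{X',V\setminus X'\}$ is a $2$-revision of $\{X,V\setminus X\}$. By (9), $\mathrm{loss}(X')\le c_1\mathrm{cut}(X)$.

For $i\in X\cap X'$, (8) gives $\sigma_{X'}(i)\ge\sigma_V(i)-c_1\mathrm{cr}(i)$. For $i\in X\setminus X'$, (1) gives $\sigma_V(i)\le3\,\mathrm{cr}(i)\le c_1\mathrm{cr}(i)$. Summing over $X$,
$$2\sigma(X')\ge2\,\mathrm{in}(X)-2c_1\mathrm{cut}(X)=\mathrm{vol}(X)-(2c_1+1)\mathrm{cut}(X)>0.$$
So $X'$ is nonempty, and
$$\phi(X')\le\frac{c_1\mathrm{cut}(X)}{\mathrm{vol}(X)-(c_1+1)\mathrm{cut}(X)}\le2c_1\rho.$$
The spectral inequalities now follow from (10).

It remains to estimate $W$. For $i\ne j$, splitting off the last or the first step of the trace gives
$$p(i,j)=\sum_{v\ne i}w(i,v)\,p_{V\setminus\{i\}}(v,j)=\sum_{v\ne j}w(v,j)\,p_{V\setminus\{j\}}(i,v).$$
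The coefficients in the two sums total at most $d(i)$ and $d(j)$, respectively. Use the sum with the smaller total, and estimate its probabilities within $\xi$ by simulation. The error in $p(i,j)$ is then at most $\xi\min\{d(i),d(j)\}$. So the errors in $\mathrm{cut}(X)$ and $\mathrm{vol}(X)$ are at most $2n\xi\,\mathrm{vol}(X)$ for every $X$.

With $\xi=\eta/(10n^2)$, every conductance is accurate within $\eta$ and every $p(i,j)$ within $1/(3n)$. The algorithm of [10], run on the estimated graph, gives sets of true conductance $O(K^2)\sqrt{\rho_K+\eta}$. Revise them as above. □

To obtain a partition into $K$ nonempty parts, as in [3], add the uncovered nodes to the set with the largest $\sigma$. The function $\mathrm{loss}(X)$ is the total weight of the paths meeting both $X$ and its complement, so it is symmetric and subadditive. This step therefore increases the largest value of $\phi$ by a factor of at most $K-1$.

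### Independent cascade model

The definitions of crossing share, $\lambda_K$ and $\phi_K$ apply unchanged to the IC model, but the theorems do not.

**Theorem 5.** *There are arbitrarily large directed acyclic IC networks, with all edge probabilities equal to $1$, that have the following properties. Under some bipartition, every node has crossing share $O(n^{-1/4})$, and $\lambda_2=O(n^{-1/4})$. Nevertheless, $\phi_2\ge1/100$.*

*Proof.* Let $N\ge4$ be a square, and take an $N\times N$ array of nodes, called cells. Give each row $N$ sources with edges to all its cells, and $N$ sinks with edges from all its cells. Do the same for each column. Add $N^{3/2}$ extra nodes with edges from all cells. Then $n=5N^2+N^{3/2}$.

Let $C_2$ consist of the column sources and the row sinks, and let $C_1$ be the rest. The crossing influences are as follows.

- A row source reaches $N$ nodes across the partition and at least $N^2$ nodes in all.
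- A cell reaches $N$ nodes across and at least $N^{3/2}$ in all.
- A column source reaches at most $2N^{3/2}$ nodes across and at least $N^2$ in all.

No other node has outgoing edges, so all crossing shares are at most $2/\sqrt N$. The cut is at most $3N^{7/2}$, and each side has volume at least $2N^4$. By (10), $\lambda_2\le3/\sqrt N$.

Each of the $3N^2$ sources and cells reaches at most $2N^2$ other nodes, so $\sigma(V)\le6N^4$. Suppose that $\phi(X)<1/100$. Then $\sigma(X)>49\,\mathrm{loss}(X)$, and $\tau=\mathrm{loss}(X)/N^4<1/8$.

A row source and a column sink are joined by a unique path, which passes through one cell. The pair is lost unless all three nodes lie on the same side of $X$. If the two ends are chosen uniformly and independently, the cell is uniform, and the path is split with probability at most $\tau$. The same holds for column sources and row sinks.

Thus the fraction of each of these four groups that lies in $X$ is within $\tau$ of the fraction $y$ of cells in $X$. For the fractions $x_1$ of row sources and $x_2$ of column sinks, we also have
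$$\min\{x_1,1-x_1\}\le x_1(1-x_2)+x_2(1-x_1)\le\tau.$$
Hence $y\le2\tau$ or $y\ge1-2\tau$. In the first case, $X$ contains at most $8\tau N^2$ sources and cells, so $\sigma(X)\le16\,\mathrm{loss}(X)$, a contradiction. Therefore $X$ contains more than three quarters of the cells, which cannot hold for two disjoint sets. □

In this example, a column source has local influence $1$ and true influence at least $N^2$. The bound on $\phi_2$ shows that no reassignment produces two communities that each retain nearly all of their influence.

## Conclusions

In the LT model, the assumption behind community-based influence algorithms is sufficient. After one round of reassignment, crossing influence bounds lost influence for all seed sets at once. The spectrum of the pairwise influence graph detects influence-preserving communities with no dependence on the network size or the cascade length. In the directed IC model, the same assumption is insufficient.

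The guarantees are asymptotic. The constant $c=10^8$ has not been optimized, although it enters Theorem 3 only at second order, and we have run no experiments. A revision can empty a community, so Theorem 2 is not by itself an approximation algorithm for M$K$CP. It would be useful to determine the best constant in Theorem 1. Our results also leave open whether Theorem 4 holds for IC networks that are undirected or whose incoming probabilities sum to at most one.

## References

1. Wang, Y, Cong, G, Song, G, Xie, K: Community-based greedy algorithm for mining top-k influential nodes in mobile social networks. In: KDD, pp. 1039–1048 (2010)
2. Li, H, Bhowmick, S, Sun, A: CINEMA: conformity-aware greedy algorithm for influence maximization in online social networks. In: EDBT, pp. 323–334 (2013)
3. Lu, Z, Zhu, Y, Li, W, Wu, W, Cheng, X: Influence-based community partition for social networks. Computational Social Networks **1**, 1 (2014)
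4. Kempe, D, Kleinberg, J, Tardos, É: Maximizing the spread of influence through a social network. In: KDD, pp. 137–146 (2003)
5. Chen, W, Yuan, Y, Zhang, L: Scalable influence maximization in social networks under the linear threshold model. In: ICDM, pp. 88–97 (2010)
6. Venkatramanan, S, Kumar, A: New insights from an analysis of social influence networks under the linear threshold model. arXiv:1002.1335 (2010)
7. Ni, Q, et al.: Continuous influence-based community partition for social networks. arXiv:2002.08554 (2020)
8. Ni, Q, et al.: Influence-based community partition with sandwich method for social networks. arXiv:2003.10439 (2020)
9. Ghosh, R, Lerman, K, Teng, S-H, Yan, X: The interplay between dynamics and networks: centrality, communities, and Cheeger inequality. arXiv:1406.3387 (2014)
10. Lee, JR, Oveis Gharan, S, Trevisan, L: Multi-way spectral partitioning and higher-order Cheeger inequalities. J. ACM **61**(6) (2014). arXiv:1111.1055
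11. Chan, T-HH, Louis, A, Tang, ZG, Zhang, C: Spectral properties of hypergraph Laplacian and approximation algorithms. J. ACM **65**(3) (2018). arXiv:1605.01483
12. Kemeny, JG, Snell, JL, Knapp, AW: Denumerable Markov Chains, 2nd edn. Springer, New York (1976)
13. Kozma, G, Nitzan, S: A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397 (2024)
14. Bergemann, D, Schlag, KH: Pricing without priors. J. Eur. Econ. Assoc. **6**, 560–569 (2008)
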